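# Human-Assisted Graph Search with an Excluded Minor: *k* Questions Have Only O(*k*²) Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In human-assisted graph search, a hidden node of a directed acyclic graph is located by asking a batch of $k$ nodes whether they can reach it. We ask how many different vectors of answers such a batch can receive when there is a single target. The number is linear in $k$ on forests and can be $2^k$ on general graphs. We prove that it is $O(k^2)$ on every directed graph that excludes a fixed minor. The constant depends on the minor, but the exponent does not. The earlier bounds were $O(k^3)$ for planar graphs and $O(k^{h-1})$ for graphs with no $K_h$ minor. If the treewidth is also at most $t$, the bound improves to $O(k\min\{k,t\})$, which is tight for all $k$ and $t$. It follows that minor-closed classes containing all paths fall into exactly three types. The easiest $n$-node graphs of a class can be searched in one batch with $\Theta(n)$, $\Theta(\sqrt n)$ or $\lceil\log_2 n\rceil$ questions.

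## 1. INTRODUCTION

Parameswaran, Das Sarma, Garcia-Molina, Polyzotis and Widom [1] introduced *human-assisted graph search* (HumanGS) to model tasks such as placing an item in a taxonomy with the help of a crowd. A target is hidden in a known directed acyclic graph (DAG). A question names a node and asks whether the target is reachable from it. Crowds are slow to respond, so the questions are posted together.

For a single target, their analysis contrasts forests with arbitrary DAGs. Identifying the target in a downward or upward forest takes a linear number of questions, while on some DAGs a logarithmic number is enough. We ask what lies between these extremes. How complicated must a graph be before a batch of questions can be much more informative than it is on a forest?

EXAMPLE 1.1. *A catalog grades items by size and by price, each from 1 to 10. Node $(i,j)$ means "size at least $i$ and price at least $j$", and has arcs to $(i+1,j)$ and $(i,j+1)$ when these exist. The 18 questions at $(2,1),\dots,(10,1)$ and $(1,2),\dots,(1,10)$ identify any of the 100 nodes. A downward tree of the same size needs 99 questions.*

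*With two scales, $k$ questions can thus have about $k^2/4$ outcomes. With three scales they can have about $k^3/27$, but the graph is then a three-dimensional grid, which has large clique minors. Could a planar hierarchy, using any number of auxiliary nodes, do as well?* □

It cannot, and neither can hierarchies that exclude any other fixed minor. Up to a constant factor, the two-dimensional grid is already the best. VC-dimension, which gave the earlier bounds [2, 3], cannot show this: it can be three on planar graphs, and it grows with the excluded minor.

Our contributions are as follows.

- We show that $k$ questions have $O(k^2)$ outcomes on any fixed surface, and at most $24k^2$ in the plane. (Section 4)
- We extend the quadratic bound to every fixed excluded minor, and refine it to $O(k\min\{k,t\})$ for treewidth at most $t$. (Section 5)
- We give matching examples and derive a trichotomy for single-target search on minor-closed classes. (Section 6)

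## 2. APPLICATIONS AND DIMENSIONS

Several natural inputs are neither forests nor arbitrary DAGs.

- **Taxonomies with Cross-Links:** A tree with $j$ additional arcs has treewidth at most $j+1$.
- **Faceted Catalogs:** Two ordered attributes give a planar grid, as in Example 1.1. Refining its nodes by separate trees keeps it planar.
- **Workflows with Shared Steps:** A planar workflow with $a$ further steps, connected arbitrarily, has no $K_{a+5}$ minor.

We describe such inputs along three dimensions. Minors, planarity and treewidth always refer to the underlying undirected graph.

**Dimension 1: Excluded Minor.** The graph has no $K_h$ minor. We regard $h$ as fixed.

**Dimension 2: Treewidth.** The treewidth is at most $t$, where $t\ge1$ may grow with the graph.

**Dimension 3: Bounded/Unlimited.** Following [1], Single-Bounded allows $k$ questions and minimizes the worst-case number of remaining candidates. Single-Unlimited minimizes the number of questions that always leave one candidate.

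## 3. THE OUTCOME-COUNTING PROBLEM

Let $G=(V,E)$ be a directed graph with $n$ nodes. Write $\mathsf{rset}(x)$ for the set of nodes reachable from $x$, including $x$, and $\mathsf{rset}(Y)=\bigcup_{y\in Y}\mathsf{rset}(y)$. Questions are asked at a set $N$ of $k\ge1$ nodes.

DEFINITION 3.1 (OUTCOMES). *The* pattern *of a node $v$ is $\pi(v)=\{x\in N: v\in\mathsf{rset}(x)\}$, the set of questions answered YES when $v$ is the target. The number of distinct patterns is $\mathsf{out}(N)$.*

The candidate set for target $v$ consists of the nodes with the same pattern as $v$. As in [1], $\mathsf{wcase}(N)$ is the size of the largest candidate set. The candidate sets partition $V$ into $\mathsf{out}(N)$ parts, so

$$\mathsf{wcase}(N)\ \ge\ \lceil n/\mathsf{out}(N)\rceil. \tag{1}$$

By Cauchy–Schwarz, $n/\mathsf{out}(N)$ also bounds from below the expected number of candidates for a uniformly random target.

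Our proofs add edges that carry no reachability, and they contract edges. We therefore work with a slightly more general object.

DEFINITION 3.2 (INSTANCE). *An* instance *$(H,D,X)$ consists of an undirected graph $H$, a directed graph $D$ on the same nodes whose arcs join nodes adjacent in $H$, and a set $X$ of* sources*, each placed at a node. Loops, parallel edges, directed cycles and sources sharing a node are allowed. The pattern $\pi(v)$ is the set of sources that reach $v$ in $D$. For a set $Q$ of nodes, $\pi(Q)=\bigcup_{v\in Q}\pi(v)$.*

Reachability refers to $D$. Adjacency, connectivity and cliques refer to $H$. Deleting the nodes with empty pattern changes no other pattern.

LEMMA 3.3 (DIFFERENCES). *In any instance:*

*(a) For a node $x$ and a node set $Y$, the set $\mathsf{rset}(x)\setminus\mathsf{rset}(Y)$ is empty or connected. The same holds with all arcs reversed.*

*(b) Every component of $H-\mathsf{rset}(Y)$ contains all ancestors of its nodes. If no pattern is empty, every such component therefore contains a source.*

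Both parts hold because a directed path that ends outside $\mathsf{rset}(Y)$ never visits $\mathsf{rset}(Y)$.

### 3.1 Summary of Results and Outline

| Minor-closed class containing all paths | Most outcomes of $k$ questions | Single-Bounded: least $\mathsf{wcase}$ | Single-Unlimited: fewest questions |
|---|---|---|---|
| Omits some planar graph | $\Theta(k)$ | $\Theta(\lceil n/k\rceil)$ | $\Theta(n)$ |
| Contains all planar graphs, but not all graphs | $\Theta(k^2)$ | $\Theta(\lceil n/k^2\rceil)$ | $\Theta(\sqrt n)$ |
| All graphs | $2^k$ | $\lceil n/2^k\rceil$ | $\lceil\log_2 n\rceil$ |

**Table 1: Summary of Results.** Each entry is the best value over the DAGs of the class (on $n$ nodes, in the last two columns). Constants depend on the class.

The main work is the middle row. Section 4 treats surfaces, Section 5 treats excluded minors, and Section 6 returns to the search problems. Each section gives the statements and the main ideas. Complete proofs are in the appendix.

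## 4. GRAPHS ON SURFACES

Surfaces are closed and connected, and *genus* means Euler genus. In an embedded graph, a sequence $u_1,\dots,u_p$ of nodes, possibly with repetitions, is *cofacial* if we can draw, without crossings, a new node $o$ and edges $ou_1,\dots,ou_p$ in this cyclic order around $o$. We call $o$ the *hub* and these edges *spokes*. For $p\ge2$ we can also draw *rim edges* $u_iu_{i+1}$ (indices modulo $p$) alongside the spokes, so that each forms a triangular face with two spokes.

LEMMA 4.1 (ONE FACE). *Consider an instance with $k\ge1$ sources, embedded in a surface of genus at most $g$. If $u_1,\dots,u_p$ is cofacial and no $\pi(u_i)$ is empty, then $\pi(u_i)\ne\pi(u_{i+1})$ for at most $4(g+1)(k-1)$ indices $i$ modulo $p$.*

The proof is in Appendix B.1. A source can appear and disappear many times around a face only if its reachable set disconnects the graph. In that case the instance splits.

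THEOREM 4.2 (COMPRESSION). *Consider an instance with $k\ge1$ sources, embedded in a surface of genus at most $g$. There are a graph $H'$ of genus at most $g$ with $O_g(k^2)$ nodes, and a map from the nodes with nonempty pattern to $V(H')$, such that:*

- *nodes with the same image have the same pattern;*
- *adjacent nodes have equal or adjacent images.*

*For $g=0$ there are at most $24k^2$ patterns, including the empty one.*

The proof is in Appendix B.2. After triangulating and contracting, we apply Lemma 4.1 along the boundary of each of the $k$ reachable sets.

## 5. GRAPHS WITH AN EXCLUDED MINOR

By the structure theorem of Robertson and Seymour [5], graphs that exclude a minor are assembled from surface graphs using vortices, apex nodes and clique-sums. Vortices are the main difficulty, because directed paths can cross inside them without meeting.

### 5.1 Excluded Minor: One Vortex

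DEFINITION 5.1 ($(g,d)$-GRAPH). *A $(g,d)$-graph is a union $H_0\cup W$ such that:*

- *$H_0$ is embedded in a surface of genus at most $g$;*
- *the common nodes of $H_0$ and $W$, called* boundary nodes*, form a cofacial sequence $w_1,\dots,w_p$ without repetitions;*
- *the* vortex *$W$ has a path decomposition $B_1,\dots,B_p$ with $w_i\in B_i$ and $|B_i|\le d$.*

*The vortex may be empty.*

For an interval $J\subseteq[p]=\{1,\dots,p\}$, let $B(J)=\bigcup_{i\in J}B_i$. Give each source in $W$ a *position*, namely one index whose bag contains its node. Let $X(I)$ be the set of sources with position in $I$.

LEMMA 5.2 (NO RICH GRID). *For all $g,d$ there are $M,r$ with the following property. Take an instance on a $(g,d)$-graph with all sources in $W$. Let $I_1,\dots,I_M$ be disjoint intervals of $[p]$, and let $J_1,\dots,J_M$ be disjoint intervals of $[p]$. Then for some $a,b$ there are at most $r$ distinct sets $\pi(v)\cap X(I_a)$ with $v\in B(J_b)$.*

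If the lemma failed, a single directed path would carry many different sets between many pairs of intervals. This would produce a dense minor (Appendix C.1). The Marcus–Tardos theorem then gives a linear bound (Appendix C.2).

LEMMA 5.3 (BLOCKS). *For all $g,d$ there is an $m$ such that, in every instance on a $(g,d)$-graph with $k\ge1$ sources, $[p]$ can be partitioned into $O_g(k)$ intervals $J$, called* blocks*, with at most $m$ patterns on each $B(J)$.*

We would now like to replace each block by new sources, one for each of its patterns. These sources may interleave, so they need not fit in the surface. The next lemma lets us keep one per block and lose only a constant factor. Write $\mathcal F|_Z=\{F\cap Z:F\in\mathcal F\}$. A set $Z$ is *shattered* if $\mathcal F|_Z$ contains all its subsets, and the *VC-dimension* is the largest size of a shattered set.

LEMMA 5.4 (THINNING). *Let $\mathcal F$ have VC-dimension at most $\delta$, and partition its finite ground set into classes of size at most $\mu$. Some set $Z$ with one element from each class satisfies $|\mathcal F|\le(\mu2^\mu)^\delta\,\big|\mathcal F|_Z\big|$.*

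THEOREM 5.5 (ONE VORTEX). *In an instance on a $(g,d)$-graph with $k\ge1$ sources, $\pi(Q)$ takes $O_{g,d}(k^2)$ values as $Q$ ranges over all cliques.*

These are proved in Appendices C.3 and C.4. We count unions over cliques because a part of the graph attached along a clique can combine the patterns of that clique's nodes.

### 5.2 Excluded Minor: General Case

THEOREM 5.6 (QUADRATIC BOUND). *If a directed graph has no $K_h$ minor, then every set $N$ of $k\ge1$ nodes satisfies $\mathsf{out}(N)=O_h(k^2)$.*

A graph of treewidth $t<k$ can be cut into $O(k/t)$ pieces, in each of which the patterns depend on only $O(t)$ nodes. Applying Theorem 5.6 once per piece gives our most precise result.

THEOREM 5.7 (TREEWIDTH). *For every $h$ there is a constant $c_h$ with the following property. If a directed graph has no $K_h$ minor and has treewidth at most $t$, where $t\ge1$, then every set $N$ of $k\ge1$ nodes satisfies*
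$$\mathsf{out}(N)\le c_h\,k\min\{k,t\}.$$

The proofs are in Appendices C.5 and C.6. The constant $c_h$ depends on the structure theorem, and we do not estimate it.

## 6. SINGLE TARGET NODE

### 6.1 Single-Bounded and Single-Unlimited: Every DAG

COROLLARY 6.1 (LOWER BOUNDS). *Let $G$ be a DAG with $n\ge2$ nodes, no $K_h$ minor, and treewidth at most $t$, where $t\ge1$.*

*(a) Any $k\ge1$ questions leave at least $n/(c_hk\min\{k,t\})$ candidates, both in the worst case and on average for a uniform target.*

*(b) Single-Unlimited needs $\Omega_h(\sqrt n+n/t)$ questions.*

*(c) If a deterministic strategy always finds the target in $r$ phases of at most $k$ questions each, then $n\le(c_hk\min\{k,t\})^r$.*

Parts (a) and (b) combine Theorem 5.7 with (1) and the remark after it. Part (c) holds because Theorem 5.7 bounds the branching of the strategy's decision tree.

### 6.2 Single-Bounded and Single-Unlimited: Best DAGs

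THEOREM 6.2 (TIGHTNESS). *For all $k,t\ge1$, some planar DAG of treewidth at most $t$ has a set $N$ of $k$ nodes with $\mathsf{out}(N)\ge k\min\{k,t\}/4$.*

THEOREM 6.3 (TRICHOTOMY). *Let $\mathcal C$ be a minor-closed class that contains all paths. For $n\ge2$ and $k\ge1$, the best values over DAGs with underlying graph in $\mathcal C$ are those of Table 1.*

Both proofs are in Appendix D. The upper bounds on search cost concern the easiest DAGs of a class. Others can be harder: a star directed away from its center is planar and needs $n-1$ questions.

Sparsity alone does not limit the number of outcomes. Take a DAG with $2^k$ outcomes, replace each fan-in and fan-out by a binary tree, and subdivide the arcs. The result still has $2^k$ outcomes. It has maximum degree three, and after enough subdivision it can be drawn with at most one crossing per arc.

## 7. RELATED WORK

The model, the objective $\mathsf{wcase}$, and the results for forests are due to Parameswaran et al. [1]. Adaptive versions were studied by Tao, Li and Li [17] and by Lu, Martens, Niewerth and Tao [18].

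The closest results concern VC-dimension. Le and Wulff-Nilsen [2] showed that directed balls in $K_h$-minor-free graphs have VC-dimension at most $h-1$. This gives $\mathsf{out}(N)=O(k^{h-1})$, a count used in the reachability oracle of Karczmarz and Zheng [4]. Karczmarz and Włodarczyk [3] showed that planar reachability has VC-dimension at most three, which gives $O(k^3)$. These are the best earlier bounds known to us. That method cannot reach exponent two. The oriented three-dimensional cube is planar and shatters three nodes, and a suitable oriented subgraph of $K_{h-2,\,2^{h-2}}$ shatters $h-2$ nodes while having no $K_h$ minor.

Joret and Rambaud [15] count traces of undirected balls in planar graphs, with bounds that depend on the radius. Goranci, Henzinger and Peng [16] compress a planar digraph to a minor of size $\tilde O(k^2)$ that preserves reachability among $k$ terminals. Such a minor need not preserve the patterns of the other nodes.

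Several of our techniques are borrowed. Separating a graph by directed paths, and recording first and last contacts with each path, is Thorup's idea [11]. Using the Marcus–Tardos theorem [10] to find a grid of complex submatrices follows work on twin-width [14]. Lemma 5.4 adds a sampling step to the linear-algebra proof of the Sauer–Shelah lemma [13], in its form with standard monomials [12]. Closing a set of bags under lowest common ancestors is a standard device in kernelization.

## 8. CONCLUSIONS AND FUTURE WORK

Among minor-closed classes, exactly one regime of single-target search lies between forests and arbitrary DAGs. In it, $k$ questions have at most $O(k^2)$ outcomes, and the grid attains this order.

We do not know the best constant in the plane, or how $c_h$ grows with $h$. A proof that avoids the structure theorem might settle the latter. It would also be useful to know whether the quadratic bound leads to better approximation algorithms for choosing the questions in a given planar DAG.

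# APPENDIX

## Outline

Appendix A states the published results that we use. Appendices B, C and D contain the proofs for Sections 4, 5 and 6.

## A. Known Results

In a tree decomposition, the *adhesion set* of a tree edge is the intersection of its two bags. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets completed to a clique.

**(F1) Structure [5].** For every $h$ there is an $a$ such that every $K_h$-minor-free graph has a tree decomposition in which each torso becomes an $(a,a)$-graph after deleting at most $a$ *apex* nodes.

The usual statement allows a bounded number of disjoint vortices. To merge two of them, join their hubs by an edge over a new handle, leaving each hub between its last and first spoke, and contract that edge. The two boundary sequences and path decompositions are then concatenated, possibly after reversing one. The genus increases by two.

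**(F2) Sparsity [7, 8].** Every $(g,d)$-graph excludes $K_h$ as a minor for some $h=h(g,d)$. A simple $K_h$-minor-free graph with $\nu$ nodes has $O_h(\nu)$ edges. By repeatedly deleting a node of minimum degree, it also has $O_h(\nu)$ nonempty cliques.

**(F3) Separators [9].** Take a connected graph of genus at most $g$, a rooted spanning tree, and a node set $Z$. There are at most $2g+3$ tree paths ending at the root whose deletion leaves no component with more than $|Z|/2$ nodes of $Z$. This is Lemma 1 of [9] applied to the decomposition built in the proof of its Theorem 12. That construction works for any spanning tree.

**(F4) Grids [10].** For every $s$ there is an integer $\gamma_s$ with the following property. Every 0/1 matrix with at most $b$ rows, at most $b$ columns and more than $\gamma_sb$ ones has $s$ disjoint row intervals and $s$ disjoint column intervals such that each of the $s^2$ resulting submatrices contains a one.

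**(F5) VC-dimension [2, Theorem 5].** In a $K_h$-minor-free directed graph, the family of patterns has VC-dimension at most $h-1$. (Apply the cited theorem to balls of large radius in the reversed graph.)

**(F6) Planar minors [6].** Graphs that exclude a fixed planar minor have bounded treewidth.

We also use Euler's formula. A simple graph of genus at most $g$ with $\nu\ge3$ nodes has at most $3(\nu-2+g)$ edges, and at most $2(\nu-2+g)$ if it is bipartite.

## B. Graphs on Surfaces

### B.1 Proof of Lemma 4.1

PROOF. Call $i$ a *change* if $\pi(u_i)\ne\pi(u_{i+1})$. We use induction on $k$. There are no changes if $k=1$ or $p\le1$, so assume $k,p\ge2$. Delete the nodes with empty pattern, and add the rim edges to $H$ but not to $D$. The sequence remains cofacial.

*Case 1: for every source $z$, the graph $H-\mathsf{rset}(z)$ is connected or empty.* Fix $z$, and let $s$ count the indices $i$ for which exactly one of $u_i,u_{i+1}$ lies in $\mathsf{rset}(z)$. For each such $i$, put a new node in the triangle $ou_iu_{i+1}$ and join it to the three corners. If $s>0$, contract $\mathsf{rset}(z)$ and its complement in $H$ to one node each. Together with $o$ and the new nodes, they form $K_{3,s}$. Hence $3s\le2(s+1+g)$, so $s\le2g+2$. Summing over $z$, there are at most $(2g+2)k\le4(g+1)(k-1)$ changes.

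*Case 2: for some source $z$, the graph $H-\mathsf{rset}(z)$ has components $C_1,\dots,C_q$ with $q\ge2$.* Let $A_j$ be the set of sources in $C_j$. It is nonempty by Lemma 3.3(b). Add to $A_1$ all sources other than $z$ that lie in $\mathsf{rset}(z)$. Then $\sum_j|A_j|=k-1$, and each set $A_j\cup\{z\}$ has fewer than $k$ sources.

The sources $A_j\cup\{z\}$ reach exactly $C_j\cup\mathsf{rset}(z)$. Consider only these sources, and only the terms of the sequence that they reach. By induction this subsequence has at most $4(g+1)|A_j|$ changes.

Every change $i$ of the original sequence is a change in one of these subsequences:

- If $u_i,u_{i+1}$ both lie in $\mathsf{rset}(z)$, their patterns differ in a source of some $A_j$.
- If one lies in $\mathsf{rset}(z)$ and the other in $C_j$, their patterns differ in $z$.
- Otherwise the rim edge puts both in the same $C_j$, and their patterns are different subsets of $A_j$.

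In each case the two terms remain consecutive in subsequence $j$. The total is at most $4(g+1)\sum_j|A_j|=4(g+1)(k-1)$. □

### B.2 Proof of Theorem 4.2

PROOF. Delete the nodes with empty pattern. Add edges to $H$, allowing loops and parallel edges, until every face is a disk with boundary length at most three.

If an edge joins distinct nodes with equal patterns, contract it. This preserves all patterns: each set $\mathsf{rset}(x)$, for a source $x$, contains both ends or neither, so its image is still closed under following arcs. Repeat, restoring the condition on faces if necessary. At the end, distinct adjacent nodes have different patterns.

Call a node $u$ *exposed* if some source reaches a neighbor of $u$ but does not reach $u$. Let $e$ be the number of exposed nodes.

*Counting exposed nodes.* Fix a source $y$, and call an edge *cut* if exactly one of its ends lies in $\mathsf{rset}(y)$. The boundary walk of a face traverses cut edges zero or two times. In the latter case, join the two midpoints across the face. These segments form disjoint closed curves.

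Cut the surface along the curves. The corners of each resulting part of a face are equal or adjacent. Hence there is one piece for the connected set $\mathsf{rset}(y)$, and one for each component $C$ of $H-\mathsf{rset}(y)$. Every curve lies between the first piece and one of the others. Let $q_C\ge1$ curves bound the piece of $C$. Cap all boundary circles with disks, obtaining surfaces of genus $g_0$ and $g_C$ respectively. Additivity of the Euler characteristic gives
$$g_0+\sum_C\big(g_C+2(q_C-1)\big)\le g .$$
Thus $g_C\le g$ and $q_C\le1+g/2$.

Follow one curve bounding $C$, and list the ends in $C$ of the edges it crosses. This sequence is cofacial in the capped surface, with the hub in the cap. By Lemma 3.3(b), its patterns are produced inside $C$ by the $k_C\ge1$ sources in $C$. Consecutive terms are equal or adjacent, so the pattern changes whenever the node does. By Lemma 4.1, the sequence contains at most $4(g+1)k_C$ distinct nodes.

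Every exposed node occurs in such a sequence for some $y$, and $\sum_Ck_C\le k-1$. Therefore
$$e\le2(g+1)(g+2)\,k(k-1).$$

*The other nodes.* Let $v$ be a node that is not exposed and holds no source. Ignoring loops, all its neighbors have patterns strictly contained in $\pi(v)$, so they are exposed. Moreover $\pi(v)$ is the union of their patterns. Hence $v$ has at least two neighbors, and its neighborhood determines its pattern.

Keep one such node for each neighborhood, and map the others to it. Let $H'$ be the graph induced by these representatives, the exposed nodes and the nodes holding sources. Composed with the contractions, this map has both required properties.

Representatives with two neighbors correspond to the edges of a simple graph of genus at most $g$ on the exposed nodes. There are at most $3(e+g)$ of them. If $f$ representatives have three or more neighbors, the bipartite bound gives $3f\le2(f+e+g)$, so $f\le2(e+g)$. Thus
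$$|V(H')|\le k+6e+5g=O_g(k^2).$$
For $g=0$ the number of patterns is at most $1+k+24k(k-1)\le24k^2$. □

## C. Graphs with an Excluded Minor

### C.1 Proof of Lemma 5.2

PROOF. Add to $H$ a new path $s_1,\dots,s_p$, called the *spine*, and join $s_i$ to every node of $B_i$. The result $H^+$ is a $(g,d+2)$-graph. By (F2) there is a $c=c(g,d)$ such that every simple minor of $H^+$ has at most $c$ times as many edges as nodes. The spine is used only in Step 3.

Put $q=2g+3$ and $L=q(d+1)$. Choose an integer $\ell$ with
$$\tfrac12\lfloor\ell/L\rfloor\sqrt\ell>2c\ell, \tag{2}$$
and set $M=2(q+1)\ell+2q$ and $r=\ell^{2L}$. Suppose that every pair $(a,b)$ has more than $r$ distinct sets.

*Step 1: a separator made of directed paths.* Delete the nodes that cannot reach $W$. This changes no pattern on $W$. For each remaining node outside $W$, choose the first arc of a shortest directed path to $W$. These arcs and the spokes form a spanning tree, rooted at the hub, of the graph consisting of $H_0$, the hub, the spokes and the rim.

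For each $a$, choose one boundary node with index in $I_a$. Apply (F3) to these $M$ nodes, and let $K$ be the graph left after deleting the at most $q$ tree paths. Without the hub, each such path is empty or is a directed path whose last node is its only boundary node. Let $E_0\subseteq[p]$ be the set of indices of these last nodes, so $|E_0|\le q$.

Let $S$ be the union of the directed paths and the bags $B_i$ with $i\in E_0$. Counting single nodes as paths, $S$ is a union of at most $L$ directed paths.

Because of the rim, an interval that avoids $E_0$ has all its boundary nodes in one component of $K$. Call this the component of the interval. We also assign a component of $K$ to every node of $H-S$:

- A node of $H_0$ gets the component containing it.
- A node of $W$ occurs in an interval of bags that avoids $E_0$, and gets the component of that interval.

The two rules agree on boundary nodes, and adjacent nodes get the same component. So if intervals $I,J$ avoid $E_0$ and have different components, then every path in $H$ from $B(I)$ to $B(J)$ meets $S$.

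At least $M-q$ of the $J_b$ avoid $E_0$, and $[p]\setminus E_0$ consists of at most $q+1$ intervals. Hence some $\ell$ of the $J_b$ have the same component $C$. At least $M/2-q\ge\ell$ of the $I_a$ avoid $E_0$ and have a component other than $C$. Keep $\ell$ intervals of each kind, and call the $\ell^2$ resulting pairs $(a,b)$ *cells*. For every cell, all paths from $X(I_a)$ to $B(J_b)$ meet $S$.

*Step 2: one path serves many cells.* Let $P$ be one of the directed paths covering $S$, with nodes $P(1),P(2),\dots$ in order. For any node $v$, define:

- $\mathrm{first}(v)$, the least $i$ such that $v$ reaches $P(i)$, or $\infty$ if there is none;
- $\mathrm{last}(v)$, the greatest $i$ such that $P(i)$ reaches $v$, or $0$ if there is none.

For a cell $(a,b)$ and $v\in B(J_b)$, put
$$T_P(v)=\{x\in X(I_a):\mathrm{first}(x)\le\mathrm{last}(v)\}.$$
By Step 1, $\pi(v)\cap X(I_a)$ is the union of $T_P(v)$ over the at most $L$ paths $P$. Since this union takes more than $\ell^{2L}$ values, some $T_P$ takes more than $\ell^2$ values. Fix a path $P$ for which this happens in at least $\ell^2/L$ cells, and call those cells *active*.

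In an active cell the sets $T_P(v)$ are nested. Choose $v_0,\dots,v_{\ell^2}\in B(J_b)$ with strictly increasing sets, and choose $x_j\in T_P(v_j)\setminus T_P(v_{j-1})$. Then
$$\mathrm{last}(v_{j-1})<\mathrm{first}(x_j)\le\mathrm{last}(v_j).$$
So the cell has $\ell^2$ pairwise disjoint *segments* $[\mathrm{first}(x_j),\mathrm{last}(v_j)]$.

We select one segment from each active cell so that the selected segments are disjoint. Repeatedly take an available segment with the smallest right end, retire its cell, and discard all segments that meet it. Every discarded segment contains that right end, so each other cell loses at most one segment per step. There are at most $\ell^2$ cells, so none runs out.

*Step 3: a dense minor.* Sort the selected segments, and form $\lfloor\ell/L\rfloor$ groups of $\ell$ consecutive ones. Each group spans an interval $[\alpha,\beta]$, and these intervals are disjoint. The $\ell$ distinct cells of a group use at least $\sqrt\ell$ values of $a$ or at least $\sqrt\ell$ values of $b$. One of these alternatives holds for at least half of the groups.

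Suppose it is the alternative for $b$. For each such group let
$$U=\{v:\alpha\le\mathrm{last}(v)\le\beta\}=\mathsf{rset}(P(\alpha))\setminus\mathsf{rset}(P(\beta+1)),$$
where nothing is subtracted if $P(\beta)$ is the last node of $P$. These sets are disjoint, and they are connected by Lemma 3.3(a). For every cell $(a,b)$ in its group, $U$ contains a node of $B(J_b)$. It is therefore adjacent to the part of the spine indexed by $J_b$.

Contract the sets $U$ and these $\ell$ parts of the spine. We obtain a simple minor of $H^+$ with at most $2\ell$ nodes and at least $\frac12\lfloor\ell/L\rfloor\sqrt\ell$ edges. This contradicts (2).

For the other alternative, use $U=\{v:\alpha\le\mathrm{first}(v)\le\beta\}$. These are the nodes that reach $P(\beta)$ but not $P(\alpha-1)$, where the second condition is void if $\alpha=1$. They form disjoint connected sets by the reversed form of Lemma 3.3(a). Each contains a source of $X(I_a)$ for every cell $(a,b)$ in its group. The parts of the spine indexed by the $I_a$ give the same contradiction. □

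### C.2 Proof of Lemma 5.3

PROOF. *Step 1: moving the sources into the vortex.* Let $X_0$ be the set of sources outside $W$. Let $\pi_0(w_i)$ be the set of those that reach $w_i$ using only arcs along edges of $H_0$. Omit the boundary nodes with $\pi_0(w_i)=\emptyset$. By Lemma 4.1, the remaining sequence consists of at most $4(g+1)|X_0|$ runs on which $\pi_0$ is constant.

For each run, add a new node holding a new source, with arcs to all nodes of the run. Put it in every bag from the first to the last index of the run. These ranges are disjoint, so the result is a $(g,d+1)$-graph. Remove $X_0$ from the set of sources.

A path from $X_0$ to $W$ first meets $W$ at a boundary node, and until then it uses edges of $H_0$. So the old pattern of a node of $W$ is obtained from its new pattern by replacing each new source with the value of $\pi_0$ on its run. It therefore suffices to find blocks for the new instance.

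Keep only one source at any node, and rename $d+1$ as $d$. There are now $k'\le4(g+1)k$ sources, all in $W$, with at most $d$ at each position.

*Step 2: greedy blocks.* Take $M,r$ from Lemma 5.2. Put $s=Mr$ and $m_0=2^{d(\gamma_s+1)}$, with $\gamma_s$ from (F4). Scan $[p]$ from left to right, and close the current block $J$ as soon as $B(J)$ has at least $m_0$ patterns. Every block has fewer than $m_0+d$ patterns, and only the last block can remain open. We show that the number $b$ of closed blocks is at most $k'$.

Fix a linear order on the sources. Call a source *decisive* for a block $J$ if it is the first source on which the patterns of some two nodes of $B(J)$ differ. Different patterns on $B(J)$ differ in a decisive source. A closed block therefore has at least $d(\gamma_s+1)$ decisive sources, and they occupy at least $\gamma_s+1$ positions.

Form a matrix whose rows are the occupied positions and whose columns are the closed blocks, both in their natural order. An entry is one if the position holds a source that is decisive for the block. If $b>k'$, then (F4) applies. Merge its $s$ row intervals, $r$ at a time, and keep $M$ of its column intervals. We obtain disjoint intervals $I_1,\dots,I_M$ and disjoint intervals $J_1,\dots,J_M$ of $[p]$. For any $I$ from the first list and $J$ from the second, $X(I)$ contains distinct sources $x_1<\dots<x_r$, each decisive for some block inside $J$.

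For each $j$, two patterns on $B(J)$ agree on $x_1,\dots,x_{j-1}$ and differ on $x_j$. So adding $x_j$ to $\{x_1,\dots,x_{j-1}\}$ strictly increases the number of distinct restrictions of these patterns. There are thus at least $r+1$ sets $\pi(v)\cap X(I)$ with $v\in B(J)$. This holds for every pair $I,J$, contradicting Lemma 5.2. □

### C.3 Proof of Lemma 5.4

PROOF. Number the ground set, and give a subset $A$ the weight $\sum_{i\in A}2^i$. Define $f_A:\mathcal F\to\mathbb R$ by $f_A(F)=1$ if $A\subseteq F$ and $f_A(F)=0$ otherwise. These functions span all real functions on $\mathcal F$. Call $A$ *standard* if $f_A$ is not a linear combination of functions $f_B$ with $B$ of smaller weight. The standard sets index a basis, so there are $|\mathcal F|$ of them. They have three properties.

1. *A standard set has size at most $\delta$.* If $A$ is not shattered, take $B\subseteq A$ with $B\notin\mathcal F|_A$. Then $\sum_{B\subseteq C\subseteq A}(-1)^{|C\setminus B|}f_C=0$, so $A$ is not standard.
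2. *Subsets of standard sets are standard.* Suppose $A'\subseteq A$ and $f_{A'}$ is a combination of functions of smaller weight. Multiplying by $f_{A\setminus A'}$ gives such an expression for $f_A$.
3. *A set $Z$ contains at most $\big|\mathcal F|_Z\big|$ standard sets.* Their functions are independent and depend only on $F\cap Z$.

Call a set *thin* if it has at most one element in each class. By property 2, every standard set contains a thin standard set that meets the same classes. By property 1, each thin set arises in this way from at most $2^{\mu\delta}$ standard sets. So there are at least $2^{-\mu\delta}|\mathcal F|$ thin standard sets.

Form $Z$ by choosing one element of each class, uniformly and independently. Each thin standard set lies in $Z$ with probability at least $\mu^{-\delta}$. Some $Z$ therefore contains at least $(\mu2^\mu)^{-\delta}|\mathcal F|$ standard sets. Property 3 completes the proof. □

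### C.4 Proof of Theorem 5.5

PROOF. All constants in this proof depend only on $g$ and $d$. By (F2), cliques have at most $\omega=O(1)$ nodes. Take the $O(k)$ blocks of Lemma 5.3, each with its list of at most $m$ patterns. The *starting bag* of a node of $W$ is the first bag that contains it.

*Step 1: replacing the vortex by labels.* Give $w_i$ the label $(J,J',\pi(w_i))$, where $J$ is the block containing $i$ and $J'$ is the block of the starting bag of $w_i$. We say that this label belongs to $J$. If $J'\ne J$, then $w_i$ lies in the first bag of $J$. Hence at most $m+d$ labels belong to each block.

Build a new instance on $H_0$ together with one new node $x_\lambda$ for each label $\lambda$. Keep exactly those arcs of $D$ that enter a node outside $W$. Add an edge and an arc from $x_\lambda$ to every boundary node with label $\lambda$. The sources are the nodes $x_\lambda$ and the set $X_0$ of old sources outside $W$. Write $\pi_1$ for the new patterns.

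A boundary node with label $\lambda$ has new pattern $\{x_\lambda\}$. For every node $v$ of $H_0$, the old pattern $\pi(v)$ is obtained from $\pi_1(v)$ by replacing each $x_\lambda$ with the pattern recorded in $\lambda$. To see this, split a path from an old source to $v$ at its last node in $W$, if it has one. That node is a boundary node.

*Step 2: cliques of $H_0$.* Consider tuples $(v_1,\dots,v_\omega)$, with repetitions allowed, whose entries form a clique of $H_0$. We claim that $(\pi_1(v_1),\dots,\pi_1(v_\omega))$ takes $O(k^2)$ values.

Encode each value as the set $\{(x,j):x\in\pi_1(v_j)\}$, and let $\mathcal F$ be the family of these sets. The new instance lies on a $(g,m+d+1)$-graph. By (F2) and (F5), its patterns have bounded VC-dimension. If $\mathcal F$ shatters a set, then the part of that set with any fixed second coordinate is shattered by patterns. So $\mathcal F$ also has bounded VC-dimension.

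Apply Lemma 5.4 with one class $\{x\}\times[\omega]$ for each $x\in X_0$, and one class $\{x_\lambda:\lambda\text{ belongs to }J\}\times[\omega]$ for each block $J$. We obtain a set $Z$ of $O(k)$ sources, consisting of $X_0$ and one $x_\lambda$ per block, such that
$$|\mathcal F|=O\big(\big|\mathcal F|_{Z\times[\omega]}\big|\big).$$

Delete the other nodes $x_\lambda$. They have no incoming arcs, so reachability from $Z$ is unchanged. The remaining graph embeds in the original surface: the blocks are disjoint intervals of spokes, so the hub can be split into one node per block.

Now apply Theorem 4.2. A member of $\mathcal F|_{Z\times[\omega]}$ is determined by the images of $v_1,\dots,v_\omega$ in $H'$, with a blank for each node that $Z$ does not reach. These images form a clique of $H'$. By (F2) there are $O(k^2)$ cliques in $H'$, and each accounts for $O(1)$ tuples. This proves the claim.

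*Step 3: cliques of $H$.* Let $Q$ be a nonempty clique of $H$. Process its nodes in $W$ in decreasing order of starting bag. Select a node unless it lies in the starting bag of a node already selected. If two nodes share a bag, then the one processed later lies in the starting bag of the other. So no two selected nodes share a bag, and none are adjacent in $W$.

Let $Q'$ consist of the selected nodes and the nodes of $Q$ outside $W$. If $Q'$ is a single node of $W$, then $Q$ lies in one bag. Such cliques give at most $2^m$ values of $\pi(Q)$ per block, and $O(k)$ in total.

Otherwise $Q'$ is a clique of $H_0$. List it as an $\omega$-tuple. By Step 2, there are $O(k^2)$ possibilities for its tuple of new patterns together with the set of entries that are boundary nodes. This information determines $\pi(Q')$ and the labels of the selected nodes.

Every node of $Q\setminus Q'$ lies in the starting bag of a selected node. Its pattern is therefore on the list of the block $J'$ named in that node's label. This leaves at most $2^{m\omega}$ possibilities for $\pi(Q\setminus Q')$. Hence $\pi(Q)$ takes $O(k^2)$ values. □

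### C.5 Proof of Theorem 5.6

We use a standard fact about rooted trees. Closing a set of $j\ge1$ marked tree nodes under lowest common ancestors gives at most $2j$ marked nodes. Each component of the unmarked nodes then has one or two marked neighbors, at most one above it and at most one below it.

PROOF. All constants depend only on $h$. Take the decomposition of (F1), with tree $T$ and bags $V_\tau$. Adhesion sets are cliques in torsos, so they have size at most $\omega=O(1)$. Assign each node of $N$ to one bag containing it. Mark these bags, and close the marked set under lowest common ancestors.

Call a component of unmarked tree nodes a *link* if it has two marked neighbors. Call a tree edge at a marked node $\tau$ *live at $\tau$* if it leads to a marked node or to a link. Replacing the links by edges and discarding the other components gives a tree on the marked nodes. So the total number of live edges, summed over marked nodes, is at most $4k$.

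*Marked bags.* For a marked $\tau$, define an instance on its torso. It has an arc $u\to v$ whenever $uv$ is a torso edge and $u$ reaches $v$ in $G$. This preserves reachability within $V_\tau$, since a path that leaves $V_\tau$ returns through the same adhesion set.

The set $X_\tau$ of sources consists of the nodes of $N$ assigned to $\tau$ and the adhesion sets of the edges live at $\tau$. Write $\pi_\tau$ for the resulting patterns. We have
$$\sum_{\tau\text{ marked}}(1+|X_\tau|)=O(k).$$
Every path from $N$ to $V_\tau$ meets $X_\tau$. So for $Q\subseteq V_\tau$,
$$\pi(Q)=\bigcup_{x\in\pi_\tau(Q)}\pi(x).$$

Let $A$ be the apex set of the torso, and let $Q$ be a clique of the torso. The set $\pi_\tau(Q)$ is determined by two things: the pattern of $Q\setminus A$ in the instance with $A$ deleted, and the set of apex nodes that reach $Q$. By Theorem 5.5, $\pi(Q)$ thus takes $O((1+|X_\tau|)^2)$ values.

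Summing over $\tau$, the cliques of all marked torsos give $O(k^2)$ values of $\pi(Q)$. These include the patterns of all nodes in marked bags.

*Other nodes.* A node $v$ in no marked bag occurs only in the bags of one unmarked component $K$. Let $S$ be the union of the adhesion sets of the one or two tree edges leaving $K$. Every path from $N$ to $v$ meets $S$. Hence $\pi(v)=\pi(S')$, where $S'$ is the set of nodes of $S$ that reach $v$.

If $K$ has one marked neighbor, then $S'$ is empty or is a clique of a marked torso, which we have counted. If $K$ is a link, it contributes at most $2^{2\omega}$ patterns, and there are at most $2k$ links. The total is $O(k^2)$. □

### C.6 Proof of Theorem 5.7

PROOF. Put $s=t+1$. If $k\le s$, the result follows from Theorem 5.6. Otherwise, take a rooted tree decomposition with maximum degree three and bags of size at most $s$. Assign each node of $N$ to one bag containing it.

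Process the tree from the leaves upward. Whenever the subtree of the current tree node has at least $s$ assigned nodes that are not yet charged, mark the tree node and charge them. This marks at least one and at most $k/s$ tree nodes. Each unmarked component has fewer than $s$ assigned nodes. After closing under lowest common ancestors, there are at most $2k/s$ marked nodes and at most $6k/s$ unmarked components.

For a component $K$, let $N_K$ consist of its assigned nodes and the bags of its marked neighbors. Then $|N_K|\le3s$. If $v$ lies in a bag of $K$, every path from $N$ to $v$ meets $N_K$. So $\pi(v)$ is determined by which nodes of $N_K$ reach $v$. By Theorem 5.6 applied to $N_K$, there are $O_h(s^2)$ possibilities.

The marked bags contain at most $2k$ nodes. In total there are $O_h(ks)=O_h(kt)$ patterns. □

## D. Single Target Node

In the *directed grid*, node $(i,j)$ has arcs to $(i+1,j)$ and $(i,j+1)$ when these exist. A question at $(i,1)$ tests whether the row of the target is at least $i$. A question at $(1,j)$ does the same for the column.

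### D.1 Proof of Theorem 6.2

PROOF. Take the directed grid with $a=\min\{t,\lfloor k/2\rfloor+1\}$ rows and $b=k+2-a$ columns. It is planar and has treewidth at most $a\le t$. Ask the $k$ nodes of the first row and first column other than $(1,1)$. All $ab$ nodes have different patterns, and $a\ge\min\{k,t\}/2$ and $b\ge k/2$. □

### D.2 Proof of Theorem 6.3

PROOF. If $\mathcal C$ omits a planar graph, then (F6) and Theorem 5.7 give $\mathsf{out}(N)=O(k)$. If $\mathcal C$ omits any graph, it omits some $K_h$, and Theorem 5.6 gives $\mathsf{out}(N)=O(k^2)$. In every case $\mathsf{out}(N)\le2^k$. With (1), these bounds give all the lower bounds in the last two columns of Table 1. It remains to give matching examples.

*First row.* On a directed path, $k\le n-1$ evenly spaced questions have $k+1$ outcomes and leave at most $\lceil n/(k+1)\rceil$ candidates.

*Second row.* Theorem 6.2 with $t=k$ gives $\Omega(k^2)$ outcomes. For the search problems, let $s=\lceil\sqrt n\rceil$ and take the first $n$ nodes of the directed $s\times s$ grid, row by row. This set contains all ancestors of its nodes, so reachability is as in the full grid.

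Put $j=\lfloor k/2\rfloor$. Divide the rows, and also the columns, into at most $j+1$ bands of width at most $\lceil s/(j+1)\rceil$. At most $2j\le k$ questions determine both bands of the target. They leave at most $\lceil s/(j+1)\rceil^2=O(\lceil n/k^2\rceil)$ candidates. Taking $k=2(s-1)$ leaves one.

*Third row.* We may assume $k\le\lceil\log_2n\rceil$. Number the nodes $0,\dots,n-1$. For each $j<k$, ask node $2^j$ and give it an arc to every other node whose $j$th binary digit is one. The asked nodes have no incoming arcs, so the graph is acyclic. The answers reveal the target modulo $2^k$. They leave at most $\lceil n/2^k\rceil$ candidates, and have $2^k$ outcomes when $n\ge2^k$. □
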